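\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dist}{\operatorname{dist}}

\title{Particle Computation Revisited:\\ A Short Proof of PSPACE-Completeness\\ for Robot Swarms under Global Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A global signal, such as gravity or a magnetic field, makes every robot of a swarm slide in one direction until it is blocked. Becker, Demaine, Fekete, and McLurkin showed that, for unit-square robots on a grid with fixed obstacles, it is PSPACE-complete to find a shortest control sequence between two labeled configurations. Their proof rests on Jerrum's theorem about shortest words in permutation groups.

We give a short proof that starts from a Turing machine and uses no earlier hardness result. Each robot has its own maze, a union of three-segment paths given by one formula, and a single $4\times4$ table describes the effect of every move. The proof shows that it is PSPACE-complete to decide whether the target can be reached, and whether it can be reached within a number of moves given in binary. The second question stays hard when the target is known to be reachable.
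\end{abstract}

\section{Introduction}\label{sec:intro}

Very small robots have little room for motors or controllers, so they are often driven by an external field that acts on all of them alike. A planner must then rely on obstacles to make different robots do different things.

Becker, Demaine, Fekete, and McLurkin~\cite{BDFM} studied the resulting question: {\it can shared commands take every robot from its start to its goal, and how many commands are needed?} Their main theorem states that finding a shortest command sequence is PSPACE-complete.

This paper gives a simpler proof, based on one observation. Draw horizontal corridors of equal length, each slightly above and to the right of the one before. Then the right end of any corridor can be joined straight up to any higher corridor, and its left end straight down to any lower one. So one map that never decreases its argument and one that never increases it can be drawn with no routing at all. Two such maps per robot suffice to run a Turing machine: the first selects an instruction, and the second executes it.

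\subsection{Problem Definition}

We use the model {\sc GlobalControl-ManyRobots} of~\cite{BDFM}.
\begin{enumerate}
\item The \emph{workspace} is a rectangle of grid cells. Each cell is free or is a fixed obstacle, and the border cells are obstacles.
\item A \emph{configuration} places $n$ labeled unit-square robots on distinct free cells.
\item A \emph{move} is one of $l,r,u,d$. It slides all robots left, right, up, or down, respectively, until each is blocked by an obstacle or by a blocked robot.
\end{enumerate}
An instance consists of a workspace and two configurations $A$ and $B$. Let $\dist(A,B)$ be the least number of moves that take $A$ to $B$, or $\infty$ if no sequence does. The \emph{solvability problem} asks whether $\dist(A,B)<\infty$. The \emph{shortest-sequence problem}, in decision form, asks whether $\dist(A,B)\le K$ for a given integer $K$. The bound $K$ is written in binary; with a unary bound the problem lies in NP.

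Section~\ref{sec:related} compares the proof with earlier ones. Section~\ref{sec:maps} builds the workspace, Section~\ref{sec:complexity} proves the theorem, and Section~\ref{sec:conclusions} concludes. The only outside result we use is Savitch's theorem, $\mathrm{NPSPACE}=\mathrm{PSPACE}$~\cite{Savitch}, which is needed only for membership in PSPACE.

\section{Related Work}\label{sec:related}

\subsubsection{Complexity of Global Control}
NP-hardness in this model was shown in~\cite{BDFHM}. The proof in~\cite{BDFM} realizes two permutations of a matrix of robots by a clockwise and a counterclockwise cycle of moves, and argues that other move sequences do not help. It then invokes Jerrum's theorem~\cite{Jerrum} that finding a shortest expression for a permutation in two generators is PSPACE-complete.

Balanza-Martinez et al.\ proved solvability PSPACE-complete. They first did so with $2\times2$ pieces allowed~\cite{FullTilt}, using the gadget framework of~\cite{DGLR}, and then with unit robots alone~\cite{Hierarchical}. Avila-Jimenez et al.~\cite{Avila} simulate space-bounded Turing machines under a fixed, repeating sequence of moves.

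\subsubsection{Robots as Automata}
Two recent papers are closest to this one. Fekete, Friemel, Kramer, Reinhardt, Rieck, and Scheffer~\cite{TiltAutomata} let one robot simulate an arbitrary two-letter automaton. Their workspace has a block for the states and a block for each letter, arranged so that minimal move sequences between states split into clockwise and counterclockwise cycles. They point to related ideas in work on \emph{Atomix}~\cite{Atomix}.

Fekete, Friemel, Reinhardt, and Scheffer~\cite{Simple} start from Kozen's theorem~\cite{Kozen} that finite function generation is PSPACE-complete, and reduce that problem to the case of two functions. They build one gadget that evaluates functions and another that selects a function and returns outputs to inputs. With traps and further gadgets, they obtain hardness even in workspaces without holes, which we do not claim. Their construction already has two features used here: each robot has its own stacked part of the workspace, and a function value is encoded by the row in which a column ends.

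The simplification comes from giving up arbitrary maps. When $g(v)\le v\le f(v)$, the same rows can serve as inputs and outputs of both $f$ and $g$. No gadget is needed to select or compose the maps. Every move is also a valid step of the simulation, so there are no deviating sequences to exclude.

\subsubsection{Encoding Computations}
The remaining ingredients are standard, and we prove what we need of them. Checking a computation with many small automata goes back to Kozen~\cite{Kozen}. One instruction per tape position and transition is familiar from planning~\cite{Bylander}, and naming an instruction in unary is folklore. What matters here is that unary naming satisfies $g(v)\le v\le f(v)$ automatically.

\section{Raising and Lowering Maps}\label{sec:maps}

Let $V=\{0,\dots,N-1\}$. Call $f\colon V\to V$ \emph{raising} if $f(v)\ge v$ for all $v$, and $g\colon V\to V$ \emph{lowering} if $g(v)\le v$ for all $v$.

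\subsection{Designing a Maze for One Robot}

Given a raising map $f$ and a lowering map $g$, define four cells for each $v\in V$:
\begin{align*}
L_v&=(2v,\;2v), & R_v&=(2v+2N,\;2v),\\
D_v&=(2v,\;2g(v)), & U_v&=(2v+2N,\;2f(v)).
\end{align*}
The free cells of the \emph{maze} are those on the \emph{rows} $L_vR_v$ and on the vertical \emph{shafts} $D_vL_v$ and $R_vU_v$. All other cells are obstacles; see Fig.~\ref{fig:maze}. Rows and shafts may cross, and a shaft may be a single cell.

\begin{figure}[t]
\begin{verbatim}
          #################
   v = 3  #######L...U...R#
          #######.###.#####
   v = 2  #####L...U...R###
          #####.#.#.#.#####
   v = 1  ###L.D.....R#####
          #######.#.#######
   v = 0  #L.....D.R#######
          #################
\end{verbatim}
\caption{\label{fig:maze}The maze for $N=4$, where $f$ takes the values $2,3,2,3$ and $g$ the values $0,1,1,0$. Obstacles are marked \#. Here $D_v=L_v$ for $v=0,1$, and $U_v=R_v$ for $v=2,3$.}
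\end{figure}

\begin{lemma}\label{lem:table}
A single robot in the maze moves as follows.
\[
\begin{array}{c|cccc}
\text{from} & l & r & u & d\\ \hline
L_v & L_v & R_v & L_v & D_v\\
R_v & L_v & R_v & U_v & R_v\\
U_v & L_{f(v)} & R_{f(v)} & U_v & R_v\\
D_v & L_{g(v)} & R_{g(v)} & L_v & D_v
\end{array}
\]
\end{lemma}

\begin{proof}
The rows have distinct even $y$-coordinates, and the shafts have distinct even $x$-coordinates. The cell just beyond either end of a row is therefore in no row. It is in no shaft either, because its $x$-coordinate is odd. Hence it is an obstacle. The same argument with $x$ and $y$ exchanged applies to shafts. So a horizontal move takes a robot anywhere on a row to the corresponding end of that row, and a vertical move does the same on a shaft.

Since $g(v)\le v\le f(v)$, the upper ends of the shafts are $L_v$ and $U_v$. Moreover, $U_v$ lies on row $f(v)$ because $f(v)\le v+N\le f(v)+N$, and $D_v$ lies on row $g(v)$ because $g(v)\le v\le g(v)+N$. This gives every entry.
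\end{proof}

\subsection{Designing a Workspace for Many Robots}

Take raising maps $f_1,\dots,f_n$ and lowering maps $g_1,\dots,g_n$ on $V$. They act on tuples $\alpha\in V^n$ by
\begin{align*}
F(\alpha)&=(f_1(\alpha_1),\dots,f_n(\alpha_n)),\\
G(\alpha)&=(g_1(\alpha_1),\dots,g_n(\alpha_n)).
\end{align*}
Stack the $n$ mazes of the pairs $(f_i,g_i)$, with one line of obstacles between neighbors. This workspace has $O(nN^2)$ cells. For $X\in\{L,R,U,D\}$, let $X(\alpha)$ be the configuration that places each robot $i$ on cell $X_{\alpha_i}$ of maze $i$.

\begin{lemma}\label{lem:many}
Let $\alpha,\beta\in V^n$, and let $\lambda\le\infty$ be the least number of applications of $F$ and $G$ that take $\alpha$ to $\beta$. Then
\[
\lambda\le\dist(L(\alpha),L(\beta))\le3\lambda .
\]
\end{lemma}

\begin{proof}
The robots never meet, so each obeys Lemma~\ref{lem:table}. For every tuple $\gamma$, the sequence $\langle r,u,l\rangle$ takes $L(\gamma)$ to $L(F(\gamma))$, and $\langle d,l\rangle$ takes it to $L(G(\gamma))$. This gives the upper bound.

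By the table, any move takes any $X(\gamma)$ to some $Y(\gamma')$ with $\gamma'\in\{\gamma,F(\gamma),G(\gamma)\}$. So $t$ moves take $L(\alpha)$ to some $Y(\gamma)$, where $\gamma$ arises from $\alpha$ by at most $t$ applications of $F$ and $G$. If $Y(\gamma)=L(\beta)$, then $\gamma=\beta$, because all four cells with subscript $v$ have $x\equiv2v\pmod{2N}$. This gives the lower bound.
\end{proof}

\section{Complexity}\label{sec:complexity}

We now let robot $i$ store the $i$th tape cell of a Turing machine.

\begin{theorem}\label{thm:main}
For {\sc GlobalControl-ManyRobots}, both the solvability problem and the shortest-sequence problem (with $K$ in binary) are PSPACE-complete. When a shortest sequence exists, one can be output using polynomial work space.
\end{theorem}

\begin{proof}
{\bf (Membership)}
In a workspace with $C$ cells, every finite distance is less than $C^n$. A nondeterministic algorithm can guess moves one at a time while storing only a configuration and a binary counter. By Savitch's theorem, both problems are in PSPACE. Trying $K=0,1,\dots,C^n$ therefore computes distances in polynomial space. To produce a shortest sequence, repeatedly output and perform a move that lowers the distance to the target.

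{\bf (The machine)}
Fix a language in PSPACE and a deterministic one-tape machine that decides it. On input $w$, the machine works on $n$ cells, where $n$ is polynomial in $|w|$ and the two outer cells hold end markers. We may assume that the head moves in every step, and that the machine accepts by blanking the inner cells and halting on the left marker in a designated state.

Describe the machine at any time by a string of $n$ symbols, in which the scanned cell holds the pair (state, tape symbol). Let $\alpha$ be the initial string and $\beta$ the accepting string. Let $T$ be the number of steps from $\alpha$ to $\beta$, with $T=\infty$ if $\beta$ is never reached.

Each step rewrites two adjacent symbols. A transition that reads $e$ in state $q$, writes $e'$, and enters state $q'$ gives, for every tape symbol $z$, the rule
\[
(q,e)\,z\to e'\,(q',z)\quad\text{or}\quad z\,(q,e)\to(q',z)\,e',
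\]
according to whether the head moves right or left. An \emph{instruction} is a rule $ab\to a'b'$ together with a position $p\in\{1,\dots,n-1\}$. It \emph{fits} a string that has $ab$ at positions $p,p+1$. Thus it fits a description of the machine exactly when it performs the next step. Number the instructions $1,\dots,k$, where $k=O(n)$.

{\bf (The maps)}
Add an error symbol $\bot$, and identify the set of all symbols with $\{0,\dots,s-1\}$. If instruction $j$ is $ab\to a'b'$ at position $p$, define its effect on a symbol $c$ at position $i$ by
\[
h_{ij}(c)=\begin{cases}
c & \text{if } i\notin\{p,p+1\},\\
a' & \text{if } i=p \text{ and } c=a,\\
b' & \text{if } i=p+1 \text{ and } c=b,\\
\bot & \text{otherwise.}
\end{cases}
\]
Also set $h_{i0}(c)=c$. To \emph{execute} $j$ is to apply $h_{ij}$ at every position $i$. Executing an instruction that fits performs its rewrite. Executing one that does not fit writes a $\bot$, and no execution removes a $\bot$.

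Let $N=(k+1)s$. Write each $v\in V$ as $v=js+c$, with \emph{level} $0\le j\le k$ and symbol $0\le c<s$. Define
\begin{align*}
f_i(js+c)&=\min(j+1,k)\,s+c,\\
g_i(js+c)&=h_{ij}(c).
\end{align*}
The map $f_i$ is raising. The map $g_i$ is lowering, because it fixes level $0$ pointwise and sends all other levels into level $0$. Build the workspace of Section~\ref{sec:maps}. Regard $\alpha$ and $\beta$ as tuples at level $0$, and set $A=L(\alpha)$ and $B=L(\beta)$. This takes polynomial time.

{\bf (Correctness)}
When $F$ and $G$ are applied starting from $\alpha$, all coordinates stay on a common level $j$. The map $F$ keeps the string of symbols and increases $j$ by one, up to $k$. The map $G$ executes $j$ and resets the level to $0$. So a machine step with instruction $j$ is performed by applying $F$ exactly $j$ times and then $G$. Hence the number $\lambda$ of Lemma~\ref{lem:many} is at most $(k+1)T$.

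Conversely, $\beta$ contains no $\bot$. On any route from $\alpha$ to $\beta$, every executed instruction $j\ge1$ must therefore fit. The route then follows the computation of the machine, so $\lambda\ge T$. Lemma~\ref{lem:many} gives
\begin{equation}\label{eq:main}
T\le\dist(A,B)\le3(k+1)T.
\end{equation}
Thus the instance is solvable if and only if $w$ is accepted. A finite $T$ is less than $s^n$, so this is also equivalent to $\dist(A,B)\le K$ for $K=3(k+1)s^n$, a number with $O(n)$ bits.
\end{proof}

The instances produced in~\cite{BDFM} are always solvable. Inequality~\eqref{eq:main} recovers this feature as well.

\begin{corollary}\label{cor:promise}
The shortest-sequence problem (with $K$ in binary) remains PSPACE-hard on solvable instances.
\end{corollary}

\begin{proof}
Choose $m$, polynomial in $|w|$, such that the machine uses at most $m$ inner cells and halts within $2^m$ steps. Give it a tape with $2m$ inner cells and change it as follows. Where it would reject, it counts in binary through all $4^m$ values of the inner cells, and then cleans up and halts in $\beta$.

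Now $T$ is always finite, so the instance built from the new machine is solvable. We have $k=O(m)$. If the original machine accepts $w$, then $T=O(2^m)$, and \eqref{eq:main} gives $\dist(A,B)=O(m2^m)$. Otherwise $\dist(A,B)\ge T\ge4^m$. We may take $m$ above any constant that depends only on the machine, and then $K=4^m-1$ separates the two cases.
\end{proof}

Each robot stays in its own maze, so the hardness results also hold for unlabeled robots. The free cells can be made connected, too. Move every $R_v$ and $U_v$ two cells to the right, and clear the column $x=2N$ from the lowest row of the stack to the highest. This column crosses every row and contains none of the obstacles that end a row or a shaft. So Lemma~\ref{lem:table} still holds, and so does Lemma~\ref{lem:many}, with modulus $2N+2$ in its proof.

\section{Conclusions}\label{sec:conclusions}

We derived the PSPACE-completeness of {\sc GlobalControl-ManyRobots}, for both solvability and shortest sequences, directly from Turing machines. The robots never touch, and the geometry is confined to the table in Lemma~\ref{lem:table}.

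Our mazes have holes, and the target prescribes a position for every robot. The proof therefore does not replace the known arguments for hole-free workspaces~\cite{Simple}, for occupying a single given cell~\cite{Hierarchical}, or for a fixed cycle of moves~\cite{Avila}. It would be interesting to know whether raising and lowering maps can shorten those arguments as well.

\end{document}
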